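# LOG-OPTIMAL PORTFOLIOS ON A TREE BY REPEATED USE OF KELLY'S RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Brian gave an exact algorithm for a log-optimal portfolio when the available bets, at fixed returns and with non-negative stakes, form a finite rooted tree. We give a short, self-contained proof of his result, under the necessary assumption that every possible outcome is covered by some paying bet. Kelly's horse race formula is applied once at each vertex, from the leaves upwards, and the Kuhn-Tucker conditions then hold by monotonicity. The same construction describes all the log-optimal portfolios.

**Keywords:** Log-optimal portfolio, Kelly criterion, exotic bets, rooted tree, Kuhn-Tucker conditions.

## 1. Introduction

A gambler divides one unit of wealth among several bets on the same random event. A division is called *log-optimal* if it maximises the expected logarithm of the resulting wealth. The reasons for preferring this criterion in repeated play are discussed in [1].

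Kelly [5] solved the problem for win bets on a horse race, with the option of keeping money back. His rule ranks the runners by expected return and finds the amount retained as the least of a short list of fractions. Other treatments appear in [10, 11]. Long [6] has recently given a compact derivation in which the retained money is viewed as a floor under the gambler's wealth, and bets serve to lift some outcomes above it.

O'Brian [8] extended the solution to any finite family of bets arranged in a rooted tree, such as win, Exacta and Trifecta bets on one race. He defines a function $F_\alpha$ at each vertex $\alpha$ and obtains the portfolio by solving equations in these functions from the root downwards. His proof has three inductive parts. The first establishes analytic properties of the $F_\alpha$, the second rewrites the Kuhn-Tucker conditions in terms of them, and the third solves each equation by a further pass through the subtree, using trial evaluations of $F_\alpha$.

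Here we work in the opposite direction. Each vertex receives a floor, given by Kelly's formula applied to the floors already found below it. The wealth at an outcome is the highest floor on the path from that outcome to the root. The reason this works can be stated at once. Raising wealth can never spoil a Kuhn-Tucker inequality, and a bet receives a stake only when its floor exceeds all those above it, in which case no later step disturbs its Kuhn-Tucker equation. None of the three inductions is needed for this argument, and neither is the comparison of supports used for win bets in [6].

The main result, Proposition 3, is that this exact procedure yields a log-optimal portfolio for any finite tree and any non-negative returns, provided each outcome of positive probability is covered by some paying bet. Without that proviso every portfolio has growth rate $-\infty$.

The ingredients have precedents. Proposition 1 is the standard optimality criterion [1, 8], Proposition 2 is Kelly's formula, and the interpretation as a floor follows [6]. The dual problem is a proportionally fair allocation in the sense of [4], subject to tree constraints of the kind studied in [2, 3, 7]. Solving inner constraints first and passing the solutions upwards as bounds is a familiar device in that subject [2, 12], and pooling methods for isotonic regression on trees [9] are closely related. What we offer is the direct proof that this device gives for O'Brian's theorem. No result from these papers is assumed.

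Sections 2 to 4 contain the proof and show that the portfolio is the one found in [8]. Section 5 deals with uniqueness, and Section 6 with two examples.

## 2. Statement of the Problem

Fix a finite tree with root $0$. We write $\alpha\le\beta$ if $\alpha$ lies on the path from $\beta$ to the root, the endpoints included. As in [8], $\pi(\alpha)$ is the parent of $\alpha$, $C(\alpha)$ is its set of children and $L(\alpha)$ is the set of leaves $\omega\ge\alpha$.

The leaves are the outcomes, and have probabilities $p_\omega$. A unit bet at $\alpha$ pays $T_\alpha\ge0$ if the outcome is in $L(\alpha)$, and nothing otherwise. The bet at the root represents retained funds, and $T_\alpha=0$ represents a bet which is not offered. Throughout, a positive number divided by zero is $+\infty$.

For stakes $x_\alpha\ge0$ put

$$X_\alpha=\sum_{\beta\le\alpha}x_\beta T_\beta,\qquad X_{\pi(0)}=0, \tag{1}$$

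so that $X_\omega$ is the wealth at outcome $\omega$. The stakes form a *portfolio* if $\sum_\alpha x_\alpha=1$. We seek a portfolio maximising the growth rate

$$R(x)=\sum_{\omega\in L(0)}p_\omega\ln X_\omega .$$

Stakes on events of probability zero are wasted, so we delete the corresponding vertices and take every $p_\omega>0$. We also assume that each leaf $\omega$ is *covered*, meaning that $T_\alpha>0$ for some $\alpha\le\omega$. Otherwise $R$ is identically $-\infty$.

**Proposition 1.** *Let $x_\alpha\ge0$ be stakes with $X_\omega>0$ at every leaf. Suppose that at each vertex $\alpha$*

$$S_\alpha:=\sum_{\omega\in L(\alpha)}\frac{p_\omega}{X_\omega}\le T_\alpha^{-1},\quad\text{with equality if }x_\alpha>0. \tag{2}$$

*Then $x$ is a portfolio, and it is log-optimal.*

*Proof.* Let $y$ be any non-negative stakes, and define $Y_\alpha$ from them as in (1). Changing the order of summation gives

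$$\sum_\omega p_\omega\frac{Y_\omega}{X_\omega}=\sum_\alpha y_\alpha T_\alpha S_\alpha .$$

For $y=x$ this reads $1=\sum_\alpha x_\alpha$, by (2). If $y$ is any portfolio, the inequality $\ln t\le t-1$ gives

$$R(y)-R(x)\le\sum_\omega p_\omega\Bigl(\frac{Y_\omega}{X_\omega}-1\Bigr)=\sum_\alpha y_\alpha(T_\alpha S_\alpha-1)\le0. \tag{3}$$

$\square$

The conditions (2) are the Kuhn-Tucker conditions for the problem.

## 3. Kelly's Rule at a Single Vertex

Suppose that $m\ge1$ outcomes have probabilities $p_i>0$ and wealth levels $W_1\ge\dots\ge W_m\ge0$. If all the levels below $z$ are raised to $z$, the sum appearing in (2) becomes

$$F(z)=\sum_{i=1}^m\frac{p_i}{\max(z,W_i)},$$

a non-increasing function of $z\ge0$. We want the least $z$ which brings this sum down to a given bound. For $0\le k\le m$ set

$$A_k=\sum_{i>k}p_i,\qquad B_k=\sum_{i\le k}\frac{p_i}{W_i}.$$

**Proposition 2.** *For $0<a\le+\infty$ there is a least $b\ge0$ with $F(b)\le a$. If $F(0)\le a$ then $b=0$. Otherwise*

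$$b=\min\Bigl\{\frac{A_k}{a-B_k}\;:\;0\le k<m,\ B_k<a\Bigr\}, \tag{4}$$

*and $b$ is the unique solution of $F(z)=a$.*

*Proof.* The first case is clear, so let $F(0)>a$. Since $B_0=0$, formula (4) defines a positive number $b$. For $z>0$ the $i$th term of $F(z)$ is $\min(p_i/W_i,\,p_i/z)$, and the indices for which the first entry is the smaller form an initial segment. Hence

$$F(z)=\min_{0\le k\le m}\Bigl(\frac{A_k}{z}+B_k\Bigr).$$

The expressions with $k=m$ or $B_k\ge a$ always exceed $a$, because $B_m=F(0)$ and $A_k>0$ for $k<m$. Each of the others is strictly decreasing in $z$ and equals $a$ at $z=A_k/(a-B_k)$. So $F(z)$ is greater than, equal to or less than $a$ according as $z$ is less than, equal to or greater than $b$. $\square$

## 4. Construction of the Portfolio

The algorithm has two passes.

*Upward pass.* Visit the vertices with children before parents, assigning to each a *floor* $b_\alpha\ge0$. On reaching $\alpha$, let

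$$W^\alpha_\omega=\max_{\alpha<\beta\le\omega}b_\beta\qquad(\omega\in L(\alpha))$$

be the level so far attained at $\omega$, the empty maximum being $0$. Put

$$F_\alpha(z)=\sum_{\omega\in L(\alpha)}\frac{p_\omega}{\max(z,W^\alpha_\omega)},$$

and let $b_\alpha$ be the least $z\ge0$ with $F_\alpha(z)\le T_\alpha^{-1}$. Proposition 2 gives this number explicitly, and shows that

$$F_\alpha(b_\alpha)\le T_\alpha^{-1},\quad\text{with equality if }b_\alpha>0. \tag{5}$$

In particular $b_\alpha=0$ when $T_\alpha=0$.

*Downward pass.* Starting from $X_{\pi(0)}=0$, set

$$X_\alpha=\max(X_{\pi(\alpha)},b_\alpha),\qquad x_\alpha=\frac{X_\alpha-X_{\pi(\alpha)}}{T_\alpha}, \tag{6}$$

with $x_\alpha=0$ when $T_\alpha=0$.

The work at each vertex consists of sorting the levels and evaluating (4), so the algorithm is exact and uses only finitely many comparisons and arithmetic operations. We can now prove the main result.

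**Proposition 3.** *For any finite rooted tree with probabilities $p_\omega>0$, returns $T_\alpha\ge0$ and every leaf covered, the stakes (6) form a log-optimal portfolio.*

*Proof.* The stakes are non-negative and $x_\alpha T_\alpha=X_\alpha-X_{\pi(\alpha)}$ at every vertex, so the $X_\alpha$ of (6) agree with those of (1). Since $X_\alpha=\max_{\beta\le\alpha}b_\beta$, we have $X_\omega=\max(X_\alpha,W^\alpha_\omega)$ for all $\omega\in L(\alpha)$. As $X_\alpha\ge b_\alpha$, it follows that

$$\sum_{\omega\in L(\alpha)}\frac{p_\omega}{X_\omega}=F_\alpha(X_\alpha)\le F_\alpha(b_\alpha)\le T_\alpha^{-1}.$$

If $x_\alpha>0$ then $X_\alpha=b_\alpha>0$, and both inequalities are equalities by (5). Finally, each leaf occurs in one of these sums with $T_\alpha^{-1}$ finite, so each $X_\omega$ is positive. Proposition 1 now applies. $\square$

This completes the proof. It is also easy to read off the form in which the result is given in [8].

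**Proposition 4.** *At a leaf $F_\omega(z)=p_\omega/z$, and at any other vertex*

$$F_\alpha(z)=\sum_{\beta\in C(\alpha)}\min\bigl(F_\beta(z),T_\beta^{-1}\bigr). \tag{7}$$

*If $F_\alpha(X_{\pi(\alpha)})\le T_\alpha^{-1}$ then $X_\alpha=X_{\pi(\alpha)}$. Otherwise $X_\alpha$ is the unique solution of $F_\alpha(z)=T_\alpha^{-1}$.*

*Proof.* At a leaf the formula is the definition. If $\beta\in C(\alpha)$ and $\omega\in L(\beta)$ then $W^\alpha_\omega=\max(b_\beta,W^\beta_\omega)$. The leaves in $L(\beta)$ therefore contribute $F_\beta(\max(z,b_\beta))$ to $F_\alpha(z)$. By (5) and monotonicity this equals $\min(F_\beta(z),T_\beta^{-1})$, which gives (7). The condition $F_\alpha(X_{\pi(\alpha)})\le T_\alpha^{-1}$ is equivalent to $X_{\pi(\alpha)}\ge b_\alpha$, so the remaining statements follow from (6) and Proposition 2. $\square$

O'Brian takes (7) as the definition of $F_\alpha$, and the last two statements as his rule for $X_\alpha$. The two algorithms thus return the same portfolio. His recursive method for solving $F_\alpha(z)=a$, where $0<a<F_\alpha(0)$, is replaced by the single formula (4).

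## 5. The Set of Log-Optimal Portfolios

The proof of Proposition 3 used only property (5) of the floors. Call a number $b\ge0$ *admissible* at $\alpha$ if it satisfies (5) in place of $b_\alpha$. To find these numbers, put

$$c_\alpha=\min_{\omega\in L(\alpha)}W^\alpha_\omega .$$

By its definition $F_\alpha$ is constant on $[0,c_\alpha]$ and strictly decreasing thereafter. Call $\alpha$ *tied* if $F_\alpha(0)=T_\alpha^{-1}$. At a tied vertex $b_\alpha=0$ and the admissible numbers fill the interval $[0,c_\alpha]$. At any other vertex $b_\alpha$ is the only one.

A floor in $[0,c_\alpha]$ raises none of the levels $W^\alpha_\omega$. Consequently all admissible choices in the upward pass lead to the same levels and the same functions $F_\alpha$.

**Proposition 5.** *Under the assumptions of Proposition 3, the log-optimal portfolios are exactly those given by (6) with an admissible floor at each vertex. They all have the same wealth at each leaf. The portfolio of Proposition 3 is the only one if and only if $c_\alpha\le X_{\pi(\alpha)}$ at every tied vertex.*

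*Proof.* Admissible floors give a log-optimal portfolio by the proof of Proposition 3. Conversely, let $x$ be the portfolio of that proposition and let $y$ be log-optimal. Equality holds throughout (3). Hence $Y_\omega=X_\omega$ at each leaf, and $T_\alpha S_\alpha=1$ whenever $y_\alpha>0$. In particular $y_\alpha=0$ when $T_\alpha=0$.

It remains to find admissible numbers $b'_\alpha$ with $Y_\alpha=\max(Y_{\pi(\alpha)},b'_\alpha)$. Suppose this has been done at every vertex $\beta>\alpha$. Then $Y_\omega=\max(Y_\alpha,W^\alpha_\omega)$ for $\omega\in L(\alpha)$, and so

$$F_\alpha(Y_\alpha)=S_\alpha\le T_\alpha^{-1}.$$

If $y_\alpha>0$ this is an equality, and we take $b'_\alpha=Y_\alpha$. If $y_\alpha=0$ then $Y_{\pi(\alpha)}=Y_\alpha\ge b_\alpha$ by the minimality of $b_\alpha$, and we take $b'_\alpha=b_\alpha$.

For the last statement, if $c_\alpha\le X_{\pi(\alpha)}$ at every tied vertex then the downward pass is unaffected by the choice of floors. If $c_\alpha>X_{\pi(\alpha)}$ at some tied vertex, changing its floor from $0$ to $c_\alpha$ makes its stake positive. $\square$

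The least floors minimise all the $X_\alpha$ among log-optimal portfolios, while the choice $c_\alpha$ at every tied vertex maximises them. These are the two solutions singled out in [8, Section 5].

## 6. Examples

**6.1. Win bets.** Let the root have $N$ children, all leaves, with returns $T_i>0$. Then $b_i=p_iT_i$, and we number the runners so that these products are non-increasing. At the root $p_i/W^0_i=T_i^{-1}$. If $\sum_iT_i^{-1}\le T_0^{-1}$ then $b_0=0$ and $x_i=p_i$. Otherwise

$$b_0=\min_k\frac{1-\sum_{i\le k}p_i}{T_0^{-1}-\sum_{i\le k}T_i^{-1}},\qquad x_0=\frac{b_0}{T_0},\qquad x_i=\max\Bigl(p_i-\frac{b_0}{T_i},\,0\Bigr),$$

where the minimum is over those $0\le k<N$ for which the denominator is positive. With $T_0=1$ this is Kelly's solution.

**6.2. Win and Exacta bets.** Table 1 takes its data from the three-runner example in [8]. The leaf $ij$ is the outcome in which $i$ wins and $j$ is second, and $p_\alpha$ is the probability of $L(\alpha)$.

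| $\alpha$ | $p_\alpha$ | $T_\alpha$ | $b_\alpha$ | $X_\alpha$ | $x_\alpha$ |
|---|---|---|---|---|---|
| 0 | 1 | 1 | 14/29 | 14/29 | 14/29 |
| 1 | 0.20 | 1.5 | 0 | 14/29 | 0 |
| 2 | 0.50 | 2.5 | 1 | 1 | 6/29 |
| 3 | 0.30 | 4 | 1.2 | 1.2 | 26/145 |
| 12 | 0.10 | 4 | 0.4 | 14/29 | 0 |
| 13 | 0.10 | 7 | 0.7 | 0.7 | 9/290 |
| 21 | 0.30 | 5 | 1.5 | 1.5 | 1/10 |
| 23 | 0.20 | 3 | 0.6 | 1 | 0 |
| 31 | 0.15 | 3 | 0.45 | 1.2 | 0 |
| 32 | 0.15 | 7 | 1.05 | 1.2 | 0 |

*Table 1. Floors and stakes for win and Exacta bets*

Each leaf has floor $p_\omega T_\omega$. Since $F_1(0)=11/28<T_1^{-1}$ we have $b_1=0$, while (4) gives $b_2=\min(5/4,\,1)$ and $b_3=\min(6/5,\,7/5)$. The levels on reaching the root are then $1.5,\ 1.2,\ 1.2,\ 1,\ 0.7,\ 0.4$. Here $F_0(0)=73/70>1$, so

$$b_0=\min\Bigl(1,\ \frac78,\ \frac{22}{27},\ \frac8{11},\ \frac47,\ \frac{14}{29}\Bigr)=\frac{14}{29}.$$

The downward pass fills in the last two columns, which agree with the decimal values in [8]. No vertex is tied, so this portfolio is the only log-optimal one.
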